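# Larger Effect Sizes, Lower Power: The Exact Price of Conditioning in Pairwise Independence Tests between Random Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence of two random vectors can be tested by aggregating tests for all $m$ pairs of components. Conditioning on components that are known to be independent never decreases the effect size of any pair. We ask whether it can decrease the power of the aggregated test. It can, and we determine the worst case for normal local alternatives. If at most $m^\gamma$ pairs are dependent, the sample size required by the Bonferroni method can grow by the factor $((2-\gamma)/(2-2\gamma))^2$, and asymptotically by no more. Without sparsity, the worst factor has order $\log^2m$. The best symmetric aggregation rule that is valid under arbitrary dependence lowers the factor only to $1/(1-\gamma)$. We then give a modified algorithm with factor $1$. To first order, it is at least as efficient as every procedure of this kind at every sparse alternative.

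## 1 INTRODUCTION

Let $\mathbf X$, $\mathbf Y$ and $\mathbf Z$ be random vectors, the first two of dimensions $d_X$ and $d_Y$. The standard pairwise approach to $\mathcal H_0:\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ computes a p-value for each of the $m=d_Xd_Y$ hypotheses $X_i\perp\!\!\!\perp Y_j\mid\mathbf Z$ and aggregates them. Hochsprung et al. [2023] additionally condition each test on components of $\mathbf Y$ that are independent of $X_i$ given $\mathbf Z$, or on components of $\mathbf X$ that are independent of $Y_j$ given $\mathbf Z$. They prove that no effect size decreases, and they quantify the gain in power for a single pair.

The decision about $\mathcal H_0$, however, is made by the aggregated test. *Does that test gain power as well, and if not, how much can it lose?* To isolate this question, we assume that the independencies are known and that the sample is large. Selection errors and lost degrees of freedom then play no role.

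**Example 1.** Let $d_X=1$, let $\mathbf Z$ be absent, and let $F,V_1,\dots,V_{1000}$ be independent standard normal variables. The vector $\mathbf Y$ consists of the $V_j$ and of $Y_j=0.6F+0.8V_j$, up to negligible noise. Let $X$ be independent of the $V_j$ and have correlation $2.2/\sqrt n$ with each $Y_j$. Conditioning on the $V_j$ multiplies every nonzero correlation with $X$ by $5/3$.

At level $0.05$, the Bonferroni threshold is $q\approx4.21$. The standard test has limiting power about $\mathbb E\,\Phi((2.2+0.8M-q)/0.6)\approx0.8$, where $M$ is the maximum of 1000 independent standard normal variables. The conditioned test has power about $1-0.975\,\Phi(q-2.2/0.6)\approx0.3$. Conditioning has merged a thousand chances to reject into one.

We determine how large this loss can be for a family of aggregation rules that runs from Bonferroni's to Hommel's. With at most $m^\gamma$ dependent pairs, the worst-case sample size factors converge to the following values.

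| | Bonferroni | Hommel |
|---|---|---|
| arbitrary known independencies for each pair | $\left(\frac{2-\gamma}{2-2\gamma}\right)^2$ | $\frac1{1-\gamma}$ |
| the same independencies for all dependent pairs | $\left(\frac{2-\gamma}{2-2\gamma}\right)^2$ | $1$ |

**Related work.** Sparse signal detection has been studied under independence [Donoho and Jin, 2004] and weak correlation [Arias-Castro et al., 2011]. Hall and Jin [2010] and Cai et al. [2014] show that transformations based on the precision matrix improve detection. Their comparisons concern well-conditioned covariance matrices and randomly located signals. Ghosh et al. [2026] combine marginal and conditional statistics as complementary sources of evidence. Adjusting for coordinates that carry signal can shrink a mean. Here no mean ever shrinks, and the covariance matrices and signal locations are unrestricted. To our knowledge, the worst-case loss has not been determined before.

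## 2 PRELIMINARIES

### 2.1 LOCAL ALTERNATIVES

We observe $n$ independent copies of a multivariate normal vector $(\mathbf X,\mathbf Y,\mathbf Z)$. Given $\mathbf Z$, the vectors $\mathbf X$ and $\mathbf Y$ have positive definite correlation matrices $R_X$ and $R_Y$, and
$$\rho_{X_iY_j\mid\mathbf Z}=t\mu_e/\sqrt n\qquad\text{for each pair }e=(i,j).$$
Multiplying $t\ge0$ by $k$ corresponds to multiplying the sample size by $k^2$. The set $D=\{e:\mu_e\ne0\}$ of *dependent* pairs is assumed nonempty. The other pairs are *null*.

An *adjustment* assigns to each pair $e$ a set $N_e$ of null pairs with $e\notin N_e$. Let $W\sim\mathcal N(t\mu,R_X\otimes R_Y)$. Let $\widehat W_e$ be the linear regression of $W_e-t\mu_e$ on $(W_f)_{f\in N_e}$, and put
$$\sigma_e^2=1-\operatorname{Var}\widehat W_e,\qquad T_e=(W_e-\widehat W_e)/\sigma_e .$$
Then $T_e\sim\mathcal N(t\mu_e/\sigma_e,1)$ with $0<\sigma_e\le1$, so no effect size decreases.

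**Lemma 1.** *Suppose that each pair $e=(i,j)$ is additionally conditioned on $\mathbf Y_Q$, where $N_e=\{i\}\times Q$, or on $\mathbf X_{Q'}$, where $N_e=Q'\times\{j\}$. As $n\to\infty$, the standard Fisher $z$-statistics converge jointly in distribution to $W$, and the conditioned ones to $T$.*

From now on, power refers to these limits, with p-values $p(w)=2\bar\Phi(|w|)$, where $\bar\Phi=1-\Phi$. A *configuration* consists of $d_X$, $d_Y$, $R_X$, $R_Y$, $\mu$ and an adjustment.

An adjustment is *orthogonal* if $(T_e)_{e\in D}$ is independent of $(\widehat W_e)_{e\in D}$. This holds whenever $N_e$ is the same for all $e\in D$. For $d_X=1$, the *complete oracle* conditions each pair on all other null components. It is the algorithm of Hochsprung et al. [2023, Section 3.2] with all independencies known, and it is orthogonal.

### 2.2 AGGREGATION RULES

Fix $0<\alpha<\beta<1$. A *valid rule* is a permutation-invariant rejection region for $(p_e)$ that has probability at most $\alpha$ whenever $P(p_e\le u)\le u$ for all $e$ and $u$. No assumption is made on the dependence between the p-values.

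Let $p_{(l)}$ be the $l$-th smallest p-value. For $\eta\in[0,1]$, the *$\eta$-rule* rejects if
$$\|p\|_\eta:=\max_l\frac{l^\eta}{p_{(l)}}\ge\frac{hm}\alpha,\qquad h:=1+\sum_{l=2}^m\frac{l^\eta-(l-1)^\eta}l\le1+\log m .$$
It is valid (Section A.2). The case $\eta=0$ is the Bonferroni method, and $\eta=1$ is the method of Hommel [1983].

Let $t_{\rm std}$ and $t_{\rm adj}$ be the smallest $t$ at which the $\eta$-rule has power $\beta$ when applied to $W$ and to $T$, respectively. The *price* of the adjustment is the sample size ratio $(t_{\rm adj}/t_{\rm std})^2$. Let $K_m(\gamma,\eta)$ be its supremum over configurations with $m$ pairs and $|D|\le m^\gamma$. Let $K_m^\perp(\gamma,\eta)$ be the supremum over the orthogonal ones.

## 3 THE PRICE OF INCREASED EFFECT SIZES

All limits below are as $m\to\infty$. Complete proofs are in Section B.

### 3.1 ARBITRARY CONDITIONING SETS

**Proposition 1.** *Let $\gamma\in[0,1)$, $\eta\in[0,1]$ and $\bar\eta=\max(\eta,1/2)$. Then*
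$$K_m(\gamma,\eta)\longrightarrow K:=\frac{(1-\bar\eta\gamma)(1-\gamma+\bar\eta\gamma)}{(1-\gamma)^2}.$$
*More precisely, the following holds for configurations with $|D|\le m^\gamma$.*

*(a) Fix $k>\sqrt K$. If some valid rule applied to $W$ has power at least $\beta$ at $t$, then the $\eta$-rule applied to $T$ has power $1-o(1)$ at $kt$. The $o(1)$ is uniform in the configuration, the rule and $t$.*

*(b) There is a sequence of configurations with $d_X=1$ and the following properties. For each $t>1$, the Bonferroni method and the $\eta$-rule applied to $W$ have power $1-o(1)$. For each $k<\sqrt K$, the $\eta$-rule applied to $T$ has power at most $\alpha+o(1)$, uniformly in $t\le k$. If $\eta=1$, this last bound holds for every valid rule.*

Thus all rules with $\eta\le1/2$ pay the Bonferroni price. Beyond $\eta=1/2$ the price decreases to $1/(1-\gamma)$, and no valid rule does better against the standard Bonferroni test.

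*Proof sketch.* The standard test may succeed because a few pairs have unusually large noise. We write the noise as a combination of two independent copies of itself. A few very large values can arise only if the first copy already has many moderately large values. That copy has the same law as the original noise, so many adjusted statistics are moderately large. The best weight on the second copy is positive exactly when $\eta>1/2$.

### 3.2 ORTHOGONAL ADJUSTMENTS

**Proposition 2.** *Let $\gamma\in[0,1)$ and $\eta\in[0,1]$. Then $K_m^\perp(\gamma,\eta)\to k_\perp^2$, where*
$$k_\perp:=1+\frac{(1-\eta)\gamma}{(1-\gamma)\left(1+\sqrt{1-\eta\gamma}\right)}.$$
*Statements (a) and (b) of Proposition 1 hold for orthogonal adjustments with $k_\perp$ in place of $\sqrt K$. In (b), the adjustment is the complete oracle.*

For $\eta=0$ we have $k_\perp=\sqrt K$. The worst case for the Bonferroni method therefore already occurs with a scalar $X$ and perfect knowledge of all independencies. For $\gamma>0$, Hommel's method is the only $\eta$-rule with price $1$.

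*Proof sketch.* Orthogonality allows us to average over the removed noise while holding the adjusted statistics fixed. Hence $\sum_{e\in D}\exp(T_e^2/2)$ is nearly as large as $\sum_{e\in D}\exp(W_e^2/2)$. Hommel's method responds to this sum, whereas the Bonferroni method responds only to its largest term.

### 3.3 DENSE DEPENDENCE

**Proposition 3.** *There are constants $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that for all large $m$,*
$$c_1\log^2m\le K_m^\perp(1,0)\le K_m(1,0)\le c_2\log^2m .$$
*The lower bound is attained by the complete oracle with $d_X=1$.*

## 4 AN ALGORITHM WITHOUT FIRST-ORDER LOSS

Let $N$ be a set of pairs known to be null. Proposition 2 suggests the following *joint adjustment algorithm*.

1. Compute the $m$ standard $z$-statistics and the sample partial correlation matrices $\hat R_X$ and $\hat R_Y$ given $\mathbf Z$.
2. Using the covariance matrix $\hat R_X\otimes\hat R_Y$, replace the statistic of each pair $e$ by its standardized residual on the statistics of all pairs in $N\setminus\{e\}$.
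3. Aggregate the two-sided p-values by Hommel's method.

By Lemma 1 and Slutsky's theorem, the residuals converge to $T$ for the adjustment $N_e=N\setminus\{e\}$. Under $\mathcal H_0$ all pairs are null, so the algorithm has asymptotic level $\alpha$ for any fixed $N$. Step 2 is the classical control variate correction, closely related to efficient estimation of a covariance matrix with zeros [Chaudhuri et al., 2007]. It maximizes every effect size among adjustments with $N_e\subseteq N$. Together with step 3, it also has the following guarantee.

**Proposition 4.** *Fix $\gamma<1$ and $k>1$, and let $|D|\le m^\gamma$. Suppose that some adjustment with all $N_e\subseteq N$, combined with some valid rule, has power at least $\beta$ at $t$. Then the joint adjustment algorithm has power $1-o(1)$ at $kt$, uniformly as in Proposition 1(a).*

The competitors include the standard approach and the oracle algorithm of Hochsprung et al. [2023] with the same prior knowledge.

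## 5 DISCUSSION AND OUTLOOK

Conditioning changes the dependence between test statistics as well as their means, and the first change can outweigh the second by an unbounded factor. This does not contradict the per-pair results of Hochsprung et al. [2023]. For their simulation setting with a single dependent pair, Proposition 1 with $\gamma=0$ confirms that there is no first-order loss.

Our results concern normal data, with $n\to\infty$ before $m\to\infty$. They do not cover conditioning sets learned from the data. The factor $h$ in Hommel's method disappears at first order but matters for moderate $m$.

Finally, the configurations in Proposition 1(b) use a different set for each pair, whereas the original algorithm uses one set per component. For that narrower class, Proposition 2 gives the exact Bonferroni price for every $\gamma<1$, and Remark 1 in Section B.2 gives the exact price of every $\eta$-rule for $\gamma<1/2$. We have not determined it for $\eta>0$ and $\gamma>1/2$.

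## A BACKGROUND MATERIAL

Put $L=\sqrt{2\log m}$ and $c_l=\log l/\log m$. For scalars $(x_e)_{e\in D}$, let $|x|_{(l)}$ be the $l$-th largest absolute value. "With high probability" means with probability $1-o(1)$. We prove uniform statements by arguing along arbitrary sequences.

### A.1 NORMAL TAILS

The hazard rate $\varphi/\bar\Phi$ is increasing and lies between $w$ and $w+1$ for $w\ge0$. Moreover,
$$e^{w^2/2}\le1/p(w)\le2(1+|w|)e^{w^2/2}.\tag{1}$$

**Lemma 2.** *Let $|D|\le m^\gamma$ with $\gamma<1$. Let $U_e$, $e\in D$, be arbitrarily dependent standard normal vectors in $\mathbb R$ or $\mathbb R^2$. Let $(w_e)$ be nonnegative weights independent of $(U_e)$. With probability at least $1-L^{-3}-m^{\gamma-1}$,*
$$\sum_{e\in D}w_e\exp(|U_e|^2/2)\le L^5\sum_{e\in D}w_e .$$

*Proof.* We have $P(|U_e|>L)\le1/m$ and $\mathbb E[\exp(|U_e|^2/2);|U_e|\le L]\le L^2$. Apply a union bound and Markov's inequality, conditionally on the weights. □

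For scalars and unit weights, it follows that with high probability
$$|U|_{(l)}^2/L^2+c_l\le\gamma+o(1)\qquad\text{for all }l.\tag{2}$$

### A.2 CRITERIA FOR POWER

Any family of at most $m$ p-values with $P(p_e\le u)\le u$ satisfies
$$P(\|p\|_\eta\ge x)\le hm/x .\tag{3}$$
This is a standard extension of Hommel's inequality. Give $p_e$ the weight $1/l$ for the least $l\le m$ with $p_e\le l^\eta/x$, and weight $0$ if there is no such $l$. Summation by parts shows that each weight has mean at most $h/x$. If $\|p\|_\eta\ge x$, the weights sum to at least $1$, so Markov's inequality gives (3).

For any adjusted vector $T$, including $T=W$, define
$$H(T)=\sum_{e\in D}\exp(T_e^2/2),\qquad \Psi_\eta(T)=\max_{l\le|D|}\left(|T|_{(l)}^2/L^2+\eta c_l\right).$$
Since $m^{\Psi_\eta(T)}=\max_l l^\eta\exp(|T|_{(l)}^2/2)$, we have
$$H(T)\le(1+\log m)\,m^{\Psi_1(T)}.\tag{4}$$

**Lemma 3.** *Fix $\varepsilon>0$.*

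*(i) Every valid rule satisfies $P(\text{reject},\,H(T)\le m/L^3)\le\alpha+o(1)$.*

*(ii) If $\Psi_\eta(T)\le1-\varepsilon$ with high probability, the $\eta$-rule has power at most $\alpha+o(1)$.*

*(iii) If $\liminf P(\Psi_\eta(T)\ge1+\varepsilon)>0$, the $\eta$-rule has power $1-o(1)$.*

*Proof.* (i) We adapt the permutation argument of Vovk et al. [2022, Theorem 3.1]. On the event $E=\{H(T)\le m/L^3\}$, inequality (1) gives $\sum_{e\in D}1/p_e\le m/L$ for large $m$. So at most $um/L$ dependent pairs have $p_e\le u$.

Toss an independent coin with success probability $(1+1/L)^{-1}$. If it succeeds and $E$ occurs, let $p'$ be a uniformly random permutation of $p$. Otherwise let $p'=(1,\dots,1)$. The p-values of null pairs are uniform, so for $u<1$,
$$P(p'_e\le u)\le(1+1/L)^{-1}(u+u/L)=u .$$
Validity applied to $p'$ gives $P(\text{reject},E)\le(1+1/L)\alpha$.

(ii) Since $l\mapsto l^\eta$ is subadditive, $\|p\|_\eta\le\|p_D\|_\eta+\|p_{D^c}\|_\eta$. By (1), the first term is at most $2(1+L)m^{1-\varepsilon}=o(m)$ with high probability. Apply (3) to the second term.

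(iii) Let $F=\max_l\big(|T|_{(l)}-L\sqrt{1-\eta c_l}\big)$. Each $T_e$ has unit variance, so $F$ is a $1$-Lipschitz function of a standard normal vector. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le1$.

Put $2\varepsilon'=\sqrt{1+\varepsilon}-1$. The event $\Psi_\eta(T)\ge1+\varepsilon$ implies $F\ge2\varepsilon'L$. By Chebyshev's inequality, $F\ge\varepsilon'L$ therefore holds with high probability. In that case (1) gives $\|p\|_\eta\ge m^{1+\varepsilon'^2}\ge hm/\alpha$ for large $m$. □

### A.3 CONSTRUCTING CONFIGURATIONS

Let $2s\le m$ and $\sigma\in(0,1)$. Let $(\xi_e,G_e)_{e\le s}$ be a nondegenerate centered normal vector with unit variances and $\operatorname{Cov}(\xi_e,G_e)=0$ for each $e$. Take $d_X=1$, and let $R_Y$ be the correlation matrix of
$$Y_e=\sigma\xi_e+\sqrt{1-\sigma^2}\,G_e,\qquad V_e=G_e\qquad(e\le s),$$
together with $m-2s$ further independent components. Let $\mu=\sigma\theta$ on the $Y_e$, where $\theta>0$, and $\mu=0$ elsewhere.

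Condition the pair $(X,Y_e)$ on $V_e$ and on any other null components that are independent of $\xi_e$. Since $W-t\mu\sim\mathcal N(0,R_Y)$, the statistics of the dependent pairs can be represented as
$$T_e=t\theta+\xi_e,\qquad W_e=\sigma T_e+\sqrt{1-\sigma^2}\,G_e.\tag{5}$$

The *cluster configuration* has indices $e=(a,b)$ with $a\le s_1$ and $b\le s_2$, and
$$\xi_{ab}=\sqrt{1-m^{-2}}\,u_a+m^{-1}u_{ab},$$
where all $u_a$, $u_{ab}$ and $G_{ab}$ are independent standard normal. Here (5) holds for the complete oracle. This is a two-level version of the generalized random energy model of Derrida [1985].

## B PROOFS

### B.1 PROOF OF LEMMA 1

We may assume unit conditional variances. Let $C$ be the sample covariance matrix of $(\mathbf X,\mathbf Y)$ after regression on $\mathbf Z$. It is a scaled Wishart matrix [Anderson, 2003]. Hence $\sqrt n\,C_{XY}\to W$ in distribution, while $C_{XX}\to R_X$ and $C_{YY}\to R_Y$ in probability.

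The sample partial covariance given $\mathbf Y_Q$ is
$$C_{X_iY_j}-C_{X_iY_Q}C_{Y_QY_Q}^{-1}C_{Y_QY_j}.$$
After multiplication by $\sqrt n$, it converges to $W_e-\widehat W_e$. The two partial variances converge to $1$ and $\sigma_e^2$. Conditioning on $\mathbf X_{Q'}$ is symmetric. Slutsky's theorem and $\operatorname{artanh}x=x+O(x^3)$ give the joint convergence. □

### B.2 PROOF OF PROPOSITION 1

Part (a) implies $\limsup K_m\le K$, and part (b) implies $\liminf K_m\ge K$.

**Part (a).** Absorb $t$ into $\mu$. For $e\in D$, put $\theta_e=\mu_e/\sigma_e$ and $\xi_e=T_e-\theta_e$. Let $G_e$ be $\widehat W_e$ scaled to unit variance; if $\sigma_e=1$, let $G_e$ be a new independent standard normal variable. The vectors $U_e=(\xi_e,G_e)$ are jointly normal, and each is standard normal in $\mathbb R^2$.

The adjusted statistics at $kt$ have the law of $T_e(k):=k\theta_e+\xi_e$. Since $W_e=\sigma_eT_e(1)+\sqrt{1-\sigma_e^2}\,G_e$, the Cauchy–Schwarz inequality gives
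$$W_e^2\le T_e(1)^2+G_e^2=\Delta_e+|U_e|^2,\qquad\Delta_e:=\theta_e^2+2\theta_e\xi_e.\tag{6}$$
By the assumption and Lemma 3(i),
$$P\left(H(W)>m/L^3\right)\ge\beta-\alpha-o(1).\tag{7}$$

*Step 1: constants.* Put
$$r=\sqrt{\frac{1-\bar\eta\gamma}{1-\gamma+\bar\eta\gamma}}\in(0,1],\qquad\bar r=\sqrt{1-r^2},\qquad\Lambda=2kr-r^2 .$$
If $\eta\le1/2$, then $\bar r=0$. So $\eta\bar r^2=\bar\eta\bar r^2$ in all cases. Substitution shows that $\Lambda(1-\gamma)+\gamma\eta\bar r^2$ equals $1$ at $k=\sqrt K$. For our $k$, there is therefore an $\varepsilon\in(0,1)$ with
$$\Lambda(1-\gamma)+\gamma\eta\bar r^2>1+\varepsilon .$$
In particular $\Lambda>1$, so $\omega:=\eta\bar r^2/\Lambda$ lies in $[0,1)$. The last display can be rewritten as
$$(1+\varepsilon)/\Lambda+\gamma(1-\omega)<1.\tag{8}$$
We will also use the identity
$$(k\theta_e+r\xi_e)^2-\Lambda\Delta_e=\big((k-r)\theta_e-r\xi_e\big)^2\ge0.\tag{9}$$

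*Step 2: splitting the noise.* We use the Gaussian interpolation familiar from the study of multiple valleys [Chatterjee, 2014]. Let $\tilde U$ be an independent copy of the whole family $U=(U_e)_{e\in D}$. Then
$$U'=rU+\bar r\tilde U,\qquad U''=\bar rU-r\tilde U$$
are independent of each other, and both have the law of $U$. Hence $T'_e=k\theta_e+\xi'_e$, where $\xi'_e$ is the first coordinate of $U'_e$, has the joint law of $T(k)$.

Rank the pairs in $D$ by decreasing $|T'_e|$. For $j\ge0$, let $J_j$ contain the pairs with rank in $[2^j,2^{j+1})$. There are $O(L^2)$ nonempty groups, and they are independent of $U''$. By Lemma 2, with high probability,
$$\sum_{e\in D}\exp(|U_e|^2/2)\le L^5m^\gamma,\qquad\sum_{e\in J_j}\exp(|U''_e|^2/2)\le L^52^j\quad\text{for all }j.\tag{10}$$

Call $e$ *quiet* if $|\tilde U_e|\le\sqrt L$. Given $U$, the expected share of $H(W)$ carried by the other pairs is $\exp(-L/2)$. So with high probability the quiet pairs carry at least half of $H(W)$.

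*Step 3: bounding $H(W)$.* Assume the events of Step 2, and assume $\Psi_\eta(T')<1+\varepsilon$. Then $|T'_e|$ and $|U''_e|$ are $O(L)$. Adding $\sqrt L$ to either quantity changes its square by $o(\log m)$.

For $e\in J_j$ we have $\exp(T_e'^2/2)\le m^{1+\varepsilon}2^{-\eta j}$. If $e$ is quiet, then $|k\theta_e+r\xi_e|\le|T'_e|+\sqrt L$, and (9) yields
$$\exp(\Delta_e/2)\le m^{(1+\varepsilon)/\Lambda+o(1)}\,2^{-\eta j/\Lambda}.\tag{11}$$

Let $A_j$ be the sum of $\exp(|U_e|^2/2)$ over the quiet pairs in $J_j$, and discard groups with $A_j=0$. By (10), $A_j\le m^{\gamma+o(1)}$. Quiet pairs also satisfy $\bar r|U_e|\le|U''_e|+\sqrt L$. Subadditivity of $x\mapsto x^{\bar r^2}$ and (10) therefore give $A_j^{\bar r^2}\le m^{o(1)}2^j$. Combining the two bounds,
$$A_j=A_j^{1-\omega}\big(A_j^{\bar r^2}\big)^{\eta/\Lambda}\le m^{\gamma(1-\omega)+o(1)}\,2^{\eta j/\Lambda}.\tag{12}$$

The powers of $2$ in (11) and (12) cancel. Summing over the groups and using (6) and (8), we obtain for large $m$
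$$H(W)\le m^{(1+\varepsilon)/\Lambda+\gamma(1-\omega)+o(1)}<m/L^3 .$$
By (7), it follows that $P(\Psi_\eta(T')\ge1+\varepsilon)\ge\beta-\alpha-o(1)$. Lemma 3(iii) proves (a).

**Part (b).** If $\gamma=0$, take $R_Y=I$ and a single dependent pair with $\mu_e=L$. Then $T=W$ and $\Psi_\eta(T)=t^2+o(1)$ with high probability, so Lemma 3 and (4) apply.

Now let $\gamma>0$, and put
$$x=\frac{1-\gamma}{\sqrt{1-\gamma+2\bar\eta\gamma}},\qquad y=\frac{\bar\eta\gamma}{\sqrt{1-\gamma+2\bar\eta\gamma}},\qquad g=\sqrt{\gamma-y^2}.$$
Here $y\le\gamma$, so $g>0$. Also $x^2+2xy=1-\gamma$, so $\sigma:=x+y$ satisfies $\sigma^2+g^2=1$.

Apply Section A.3 with $s=\lfloor m^\gamma\rfloor$, $\theta=xL$ and
$$\xi_e=\frac{yz_e+gu_e}{\sqrt\gamma},\qquad G_e=\frac{gz_e-yu_e}{\sqrt\gamma},\qquad u_e=\sqrt{1-m^{-2}}\,u+m^{-1}u'_e,$$
where all $z_e$, $u$ and $u'_e$ are independent standard normal. Condition $(X,Y_e)$ on $V_e$ alone.

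With high probability, $\max_e|u_e|=o(L)$ and $\max_ez_e=(\sqrt\gamma+o(1))L$. At the pair that maximizes $z_e$, equation (5) gives
$$W_e/L=\sigma(tx+y)+g^2+o(1)=1+\sigma x(t-1)+o(1).$$
Lemma 3(iii) proves the claim about $W$ for $t>1$.

Next let $t\le k<\sqrt K$, fix a rank $l$, and put $v=|z|_{(l)}/L$. By (2), with high probability and simultaneously for all $l$,
$$|T|_{(l)}^2/L^2+\eta c_l\le(kx+yv/\sqrt\gamma)^2+\bar\eta(\gamma-v^2)+o(1).$$
Put $\lambda=y^2/(\bar\eta\gamma)\in(0,1)$. By the Cauchy–Schwarz inequality, the square is at most $k^2x^2/(1-\lambda)+\bar\eta v^2$. Since $x^2/(1-\lambda)=(1-\bar\eta\gamma)/K$,
$$\Psi_\eta(T)\le(k^2/K)(1-\bar\eta\gamma)+\bar\eta\gamma+o(1).$$
The limit of the right-hand side is below $1$, so Lemma 3(ii) applies. If $\eta=1$, then (4) and Lemma 3(i) cover every valid rule. □

**Remark 1.** For $0<\gamma<1/2$, the same construction works with one conditioning set per component of $\mathbf X$. Take $d_X=s$ and $d_Y=\lceil s^{1/\gamma-1}\rceil$, and give the $X_e$ pairwise correlations $1-m^{-2}$. Let $X_e$ depend only on $Y_e$, and use $V_e$ as the conditioning set for $X_e$. The statistics of the dependent pairs differ from those above by $o(1)$, uniformly with high probability. So (b) holds along this sequence of dimensions.

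### B.3 PROOF OF PROPOSITION 2

**An inequality.** We first show that
$$k_\perp\sqrt{1-c}-(k_\perp-1)\sqrt{\gamma-c}\ge\sqrt{1-\eta c}\qquad\text{for all }c\in[0,\gamma],\tag{13}$$
with equality at some $c\in(0,\gamma)$ if $k_\perp>1$.

If $k_\perp=1$, then $\gamma=0$ or $\eta=1$, and (13) is immediate. Otherwise put
$$\kappa=k_\perp-1,\qquad A=\frac{1-\eta}{1-\eta\gamma},\qquad B=\frac{1-\gamma}{1-\eta\gamma}.$$
Then $A(\gamma-c)+B(1-\eta c)=1-c$. Moreover,
$$(1/A-1)(1/B-1)=\eta\gamma,\qquad\kappa=\frac{1/B-1}{1+\sqrt{1-\eta\gamma}}.$$
Hence $\kappa$ solves $(1/A-1)\kappa^2-2\kappa+(1/B-1)=0$, that is, $\kappa^2/A+1/B=k_\perp^2$. The Cauchy–Schwarz inequality now gives
$$\kappa\sqrt{\gamma-c}+\sqrt{1-\eta c}\le k_\perp\sqrt{1-c},$$
which is (13). Equality holds when
$$\frac{\gamma-c}{1-\eta c}=\left(\frac{\kappa B}A\right)^2=\left(\frac\gamma{1+\sqrt{1-\eta\gamma}}\right)^2 .$$
The right-hand side lies in $(0,\gamma)$, and the left-hand side runs continuously from $\gamma$ to $0$. So such a $c$ exists.

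**Part (a).** Keep the notation of Section B.2. By orthogonality, $(G_e)_{e\in D}$ is independent of $(T_e(1))_{e\in D}$. Inequality (6) and Lemma 2 with weights $\exp(T_e(1)^2/2)$ give $H(W)\le L^5H(T(1))$ with high probability. By (7), (4) and Lemma 2, the bounds
$$\Psi_1(T(1))\ge1-o(1),\qquad\sum_{e\in D}\exp(\xi_e^2/2)\le L^5m^\gamma$$
hold together with probability at least $\beta-\alpha-o(1)$.

By the first bound, there is an $l$ such that $l$ pairs satisfy $|T_e(1)|\ge(\sqrt{1-c}-o(1))L$, where $c=c_l\le\gamma$. By the second, at least $l/2$ of them satisfy $\exp(\xi_e^2/2)\le2L^5m^\gamma/l$, and thus $|\xi_e|\le(\sqrt{\gamma-c}+o(1))L$.

Now $T_e(k)=kT_e(1)-(k-1)\xi_e$ and $\sqrt{1-c}-\sqrt{\gamma-c}\ge(1-\gamma)/2$. For these pairs, (13) therefore yields
$$|T_e(k)|/L\ge\sqrt{1-\eta c}+\varepsilon-o(1),\qquad\varepsilon:=(k-k_\perp)(1-\gamma)/2>0 .$$
Taking the rank $\lceil l/2\rceil$ gives $\Psi_\eta(T(k))\ge1+\varepsilon^2-o(1)$. Lemma 3(iii) proves (a).

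**Part (b).** If $k_\perp=1$, use the single-pair configuration of Section B.2. Otherwise let $c\in(0,\gamma)$ give equality in (13), and put
$$\sigma=\sqrt{1-c},\qquad y=\sqrt{\gamma-c},\qquad x=\sigma-y>0 .$$
The equality reads $(k_\perp x+y)^2+\eta c=1$. Take the cluster configuration with $s_1=\lfloor m^{\gamma-c}\rfloor$, $s_2=\lfloor m^c\rfloor$ and $\theta=xL$.

Choose $a$ to maximize $u_a$, and then $b$ to maximize $G_{ab}$. With high probability,
$$W_{ab}/L=\sigma(tx+y)+c+o(1)=1+\sigma x(t-1)+o(1),$$
so Lemma 3(iii) applies for $t>1$.

Next let $t\le k<k_\perp$ and $v=|\xi|_{(l)}/L$. With high probability, $v\le y+o(1)$ for all $l$, and by (2),
$$|T|_{(l)}^2/L^2+\eta c_l\le(kx+v)^2+\eta(\gamma-v^2)+o(1).$$
The right-hand side increases in $v\ge0$, because $\eta\le1$. Thus $\Psi_\eta(T)\le(kx+y)^2+\eta c+o(1)$. The limit is below $1$, so Lemma 3(ii) applies. □

### B.4 PROOF OF PROPOSITION 3

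Let $q=\Phi^{-1}(1-\alpha/(2m))$, so that $q=(1+o(1))L$.

**Upper bound.** Put $\mu_*=\max_e|\mu_e|$. By a union bound and the hazard rate bound, the standard test has power at most
$$2m\bar\Phi(q-t\mu_*)\le\alpha\exp\big(t\mu_*(q+1)\big).$$
Hence $t_{\rm std}\,\mu_*\ge\log(\beta/\alpha)/(q+1)$. The adjusted test has power at least $\Phi(t\mu_*-q)$, so $t_{\rm adj}\,\mu_*\le q+|\Phi^{-1}(\beta)|$. The price is therefore $O(q^4)=O(\log^2m)$.

**Lower bound.** Take the cluster configuration with $s_1=s_2=\lfloor\sqrt{m/2}\rfloor$, $\sigma=1/2$ and $\theta=2/q$. Let $t=C$ be a constant, and put $w=q-C/q$. The standard test rejects if some centered statistic $W_{ab}-C/q$ exceeds $w$. Each does so with probability
$$\pi=\bar\Phi(w)\ge\frac\alpha{2m}\exp(Cw/q).$$

Two statistics in the same cluster have correlation at most $1/4$. By considering their sum, both exceed $w$ with probability at most $\exp(-4w^2/5)=m^{-8/5+o(1)}$. By inclusion–exclusion, a given cluster contains an exceedance with probability at least
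$$s_2\pi-s_2^2\,m^{-8/5+o(1)}=(1-o(1))s_2\pi .$$
The clusters are independent, so the power is at least $1-\exp(-\alpha e^C/4)-o(1)$. For a sufficiently large $C=C(\alpha,\beta)$, this gives $t_{\rm std}\le C$.

For $t\le q^2/8$, with high probability,
$$\max_{a,b}|T_{ab}|\le q/4+(2^{-1/2}+o(1))q<q .$$
The null pairs cause a rejection with probability at most $\alpha$. Hence $t_{\rm adj}\ge q^2/8$ for large $m$, and the price is at least $q^4/(64C^2)$. □

### B.5 PROOF OF PROPOSITION 4

Let $T$, $\widehat W$ and $\sigma_e$ belong to the joint adjustment, and mark the competitor's quantities with $\circ$. For $e\in D$,
$$T_e^\circ=\frac{\sigma_e}{\sigma_e^\circ}\,T_e+\frac{\widehat W_e-\widehat W_e^\circ}{\sigma_e^\circ}.$$
The last terms are centered linear functions of $(W_f)_{f\in N}$. They are therefore jointly independent of $(T_e)_{e\in D}$, and their variances are $1-(\sigma_e/\sigma_e^\circ)^2$.

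Consequently, (6) holds with $T^\circ$ in place of $W$, for standard normal variables $(G_e)_{e\in D}$ that are independent of $(T_e)_{e\in D}$. Lemma 3(i) gives (7) with $T^\circ$ in place of $W$. These are the only properties of $W$ used in the proof of Proposition 2(a). That proof with $\eta=1$, for which $k_\perp=1$, gives the claim. □
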